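# The Likelihood Ratio Condition in Tikhonov Regularized Poisson Likelihood Estimation: An Exact Threshold for Periodic Blur of Order $s>d$

Claude

*Autonomous unpublished manuscript*

Bardsley and Laobeul proposed choosing the Tikhonov parameter $\alpha$ so that $\Delta/\alpha$ stays bounded, where $\Delta$ is the amount by which the best nonnegative fit exceeds the true object in log-likelihood. We study this condition for random CCD data on a refining pixel grid in dimension $d$. The object is bounded, almost everywhere continuous and nonzero. For periodic blur of finite order $s>d$ and any choice $\alpha\to0$, even a data-dependent one, the estimates converge in $L^2$ in probability if and only if $\Delta/\alpha\to0$. If $\Delta/\alpha$ has a finite positive limit, so does the squared error, and we express its limit through a function depending only on $s$ and $d$. In the same setting, two exposures determine $\Delta$ with vanishing relative error. For band-limited blur with a nonnegative transfer function the answer changes: a bounded ratio suffices.

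**Keywords:** regularization parameter, Poisson likelihood, nonnegativity constraint, likelihood ratio, image deblurring.

**AMS Subject Classification:** 65J20, 65J22, 62G20.

## 1 Introduction

A camera records a blurred and noisy image of an object $u$ on $\Omega=(0,1)^d$, and we wish to recover $u$. Throughout, $u$ belongs to $\mathcal C=\{v\in L^2(\Omega): v\ge0\}$ and is bounded, almost everywhere continuous and nonzero. Edges and a black background are allowed.

Divide $\Omega$ into $n=N^d$ equal pixels. Let $\Pi$ denote averaging over pixels, let $A$ be the blurring operator, and set $A_n=\Pi A$. As in [1], one frame consists of independent readings

$$\hat z_i\sim \mathrm{Poiss}([A_nu]_i)+\mathrm{Poiss}(\gamma)+N(0,\sigma^2).\tag{1}$$

We let $N\to\infty$ with $\gamma$ and $\sigma$ fixed and $b=\gamma+\sigma^2>0$. The data $z_n$, viewed as a step function, is the mean of $m=m_n$ independent frames, where $1\le m\le\sqrt n$. Put $t=mn$. The shifted Poisson likelihood functional is

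$$T(v)=\int_\Omega\big((A_nv+b)-(z_n+\sigma^2)\log(A_nv+b)\big)\,dx,$$

and the estimate is

$$u_\alpha\in\arg\min_{v\in\mathcal C}\Big\{T(v)+\frac\alpha2\|v\|_2^2\Big\}.\tag{2}$$

Minimizers exist because $T$ is weakly continuous and bounded below on $\mathcal C$. Readout noise can make $T$ nonconvex, so we allow any measurable choice of global minimizer.

Theorem 2.8 of [1] asserts strong convergence under an unusual condition. No noise level appears in it. Instead, $\Delta_n/\alpha_n$ is required to be bounded, where

$$\Delta_n\overset{\rm def}=T(u)-\inf_{v\in\mathcal C}T(v).\tag{3}$$

We write an infimum since an unregularized minimizer need not exist. Our question is whether $\Delta_n$ is only a device of proof, or whether it marks the value of $\alpha$ at which reconstruction breaks down. We consider two kinds of blur.

**(H1) Finite order.** $A$ is periodic convolution with $a\ge0$, no Fourier coefficient $\hat a(k)$ vanishes, and $|2\pi k|^s\hat a(k)\to\kappa>0$ as $|k|\to\infty$, for some $s>d$. An example is the periodization of $e^{-|x|}$, with $s=d+1$.

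**(H2) Band-limited.** $Av(x)=\int_\Omega a(x-y)v(y)\,dy$ with $a\ge0$, where $\hat a$ is continuous, nonnegative and compactly supported, and $\hat a(0)>0$. This includes the Fourier optics model of [1] without aberrations.

Under (H1) we prove that $\Delta_n$ is the exact threshold. If $\alpha_n\to0$, then $u_{\alpha_n}\to u$ in $L^2$ in probability precisely when $\Delta_n/\alpha_n\to0$. We also find the limiting error when $\Delta_n/\alpha_n$ has a finite positive limit. Under (H2) we prove that boundedness of the ratio is enough.

In deterministic theory it is classical that a bounded ratio of squared noise level to $\alpha$ guarantees weak convergence, while a vanishing ratio gives strong convergence [6]. Our sufficiency proof under (H1) is that argument. The new points are necessity, the limiting error, and the different behavior under (H2). For linear estimators one can compute variances from the spectrum [2], but (2) is nonlinear, and under (H1) the noise in the critical estimate is as large as the object. Werner and Hohage [11] give upper bounds for penalized Poisson likelihood under source conditions, and [3] surveys nonnegative regularization.

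The quantity $t\Delta_n$ is a likelihood ratio statistic. Entropy methods bound such statistics from above [13]. Zhang and Volgushev [14] proved that they diverge in mixture models whose true mixing law is not finitely supported, without giving a rate. Exact constants for global losses are known for the Grenander estimator [7], by one-dimensional methods. We know of no earlier exact threshold or critical error formula for (2). The superadditive cell problem below adapts an idea from stochastic homogenization [4].

Section 2 contains the analysis. In Section 3 we show, under (H1), that $\Delta_n$ can be estimated without knowing $u$. Section 4 gives conclusions.

## 2 Theoretical Analysis

We write $\|\cdot\|$ for the $L^2$ norm and $C$ for constants independent of $n$. Limits of random quantities are in probability. Set

$$V=Au+b,\qquad V_n=\Pi V,\qquad w=V^{-1/2},\qquad Y=z_n+\sigma^2 .$$

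By (1), the pixel values $X_i$ of $\sqrt{m/V_n}\,(Y-V_n)$ are independent, with mean zero, variance one and bounded fourth moments. Define $\zeta_n(\phi)=n^{-1/2}\sum_iX_i[\Pi\phi]_i$. For $h\ge-u$ and $\tau=A_nh/V_n$, we have $T(u)-T(u+h)=Z(h)-K(h)$, where

$$Z(h)=t^{-1/2}\zeta_n\big(V_n^{1/2}\log(1+\tau)\big),\qquad K(h)=\int V_n\big(\tau-\log(1+\tau)\big).\tag{4}$$

Three facts hold under either hypothesis. First, $x-Y\log x\ge x/2-C(1+Y^2)$ for $x\ge b$, and $\int Av\ge C^{-1}\int v$ on $\mathcal C$. Hence there is a constant $M$ such that, with probability tending to one,

$$T(u+h)\le T(u)+1\quad\Longrightarrow\quad\|h\|_1\le M.\tag{5}$$

When $\|h\|_1\le M$, the function $1+\tau$ is bounded above and away from zero, so $K(h)\asymp\|A_nh\|^2$.

Second, comparing $u_\alpha$ with $u$ gives

$$T(u_\alpha)\le T(u)+\tfrac\alpha2\|u\|^2,\qquad \|u_\alpha\|^2\le\|u\|^2+2\Delta_n/\alpha.\tag{6}$$

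Third, $A$ is injective. Under (H2) this holds because $\langle Ah,h\rangle=\int\hat a|\hat h|^2$ and $\hat h$ is entire. So $A^*$ has dense range, and

$$\|h_n\|=O_P(1),\ \ \|Ah_n\|\to0\quad\Longrightarrow\quad\|u+h_n\|^2=\|u\|^2+\|h_n\|^2+o_P(1).\tag{7}$$

### 2.1 Reduction to a Gaussian Problem

In Sections 2.1–2.3 we assume (H1) and regard $\Omega$ as a torus. Let $e_k(x)=e^{2\pi ik\cdot x}$ and

$$\rho=t^{-1/(2s+d)},\qquad \epsilon=\rho^{2s},\qquad\theta=\frac d{2s+d},\qquad f_h=\rho^{-s}Ah,$$

$$\mathcal B_r=\{h\in L^2(\Omega):\|h\|_1\le r,\ \|f_h\|\le r\}.$$

A random linear functional $\zeta$ has *size* $\beta$ if $E|\zeta(\phi)|^4\le\beta^4\|\phi\|^4$ for all $\phi$. Both $\zeta_n$ and Gaussian white noise $W$ have bounded size. Since $A$ is Hilbert–Schmidt, we may take $h\mapsto\zeta(Ah)$ to be continuous on $L^2$. Put $\|\zeta\|_*=\rho^{d/2}\sup_{\mathcal B_1}|\zeta(f_h)|$.

**LEMMA 2.1** *If $\zeta$ has size $\beta$ and $\lambda\ge\rho$, then for all $h$,*

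$$\rho^{d/2}|\zeta(f_h)|\le U_1\|f_h\|+U_2\|f_h\|^{1/2}\|h\|_1^{1/2},\tag{8}$$

*where $U_1^2=\rho^d\sum_{|k|\le2\lambda/\rho}|\zeta(e_k)|^2$, $EU_1^2\le C\beta^2\lambda^d$ and $EU_2^2\le C\beta^2\lambda^{d-s}$.*

*Proof* Let $k_l=2^l\lambda/\rho$. Take a smooth dyadic decomposition $h=\sum_{l\ge0}h_l$, in which $h_0$ has frequencies $|k|\le2k_0$ and $h_l$ has frequencies $k_{l-1}\le|k|\le2k_l$. Cauchy–Schwarz bounds the contribution of $h_0$ by $U_1\|f_h\|$.

For $l\ge1$ we have $\|h_l\|_1\le C\|h\|_1$ and $\|h_l\|\le C(\rho k_l)^s\|f_h\|$, so

$$\|h_l\|_{4/3}\le C(\rho k_l)^{s/2}\|f_h\|^{1/2}\|h\|_1^{1/2}.$$

Also $\zeta(Ah_l)=\int h_lF_l$, where $F_l=\sum\hat a(k)\zeta(e_k)e_{-k}$ is summed over the same annulus. The size condition gives $(E\|F_l\|_4^4)^{1/4}\le C\beta k_l^{d/2-s}$. Hölder's inequality now yields (8), with $(EU_2^4)^{1/4}\le C\beta\sum_{l\ge1}(\rho k_l)^{(d-s)/2}$. $\square$

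In particular, $E\|\zeta\|_*^2\le C\beta^2$. Moreover, $E\|\zeta\|_*^2\to0$ as $\rho\to0$ if $\beta$ stays bounded and $EU_1^2\to0$ for each $\lambda$. A compact operator $S$ satisfies $\|Se_k\|\to0$, so

$$E\|W\circ S\|_*^2\to0\qquad\text{for every compact }S.\tag{9}$$

**LEMMA 2.2** *(a) For each $C_0$ there is $r_n=O_P(1)$ such that every $h\ge-u$ with $T(u+h)\le T(u)+C_0\epsilon$ lies in $\mathcal B_{r_n}$. Also, $T(u+h_n)\le T(u)+o_P(1)$ implies $\|Ah_n\|\to0$.*

*(b) The data can be coupled with a white noise $W$ so that, for each $r$ and uniformly over $h\in\mathcal B_r$ with $h\ge-u$,*

$$Z(h)/\epsilon=\rho^{d/2}W(wf_h)+o_P(1),\qquad K(h)/\epsilon=\tfrac12\|wf_h\|^2+o(1).$$

*Proof* Splitting the Fourier series at a frequency $k_0$ gives

$$\|Ah-A_nh\|\le C\frac{k_0}N\|Ah\|+Ck_0^{d/2-s}\|h\|_1,\qquad \|Ah\|_\infty\le Ck_0^{d/2}\|Ah\|+Ck_0^{d-s}\|h\|_1 .$$

Since $t\le N^{3d/2}$ and $3sd<4s^2-d^2$, we can take $\rho^{-2s/(2s-d)}\ll k_0\ll N$ in the first bound. In the second take $k_0=1/\rho$. Then

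$$\|f_h-\Pi f_h\|\le o(1)(\|f_h\|+\|h\|_1),\qquad \sup_{\mathcal B_r}\|Ah\|_\infty\to0.\tag{10}$$

We use symmetrization and contraction [9, Lemma 6.3 and Theorem 4.12] in the following form. If the $\varphi_i$ are $L$-Lipschitz and vanish at zero, then over any bounded set of vectors $x$,

$$E\sup\Big|\sum X_i\varphi_i(x_i)\Big|\le4L\,E\sup\Big|\sum\pm X_ix_i\Big|,$$

with independent random signs. By Lemma 2.1, the expected supremum of $|Z|$ over $\{h\in\mathcal B_r:h\ge-u\}$ is therefore at most $C\epsilon r$.

For $\|h\|_1\le M$ and large $n$, (10) gives $K(h)\ge C^{-1}\epsilon(\|f_h\|^2-1)$. So, for large $r$, the probability that $Z-K\ge-C_0\epsilon$ for some such $h$ with $r/2<\|f_h\|\le r$ is $O(1/r)$. Summing over dyadic $r$ and using (5) proves the first claim in (a). Taking $r=C\rho^{-s}$ shows that $Z\to0$ uniformly for $\|h\|_1\le M$, which proves the second.

The expansion of $K$ follows from (10). On $\mathcal B_r$, the remainder $\log(1+\tau)-\tau$ has Lipschitz constant $o(1)$. Contraction then gives

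$$Z(h)/\epsilon=\rho^{d/2}\zeta_n(V_n^{-1/2}f_h)+o_P(1).$$

Group the pixels into rectangular blocks $I$ whose sides are $\gg1/N$ and $\ll\rho$. The variables $\zeta_n(1_I)/|I|^{1/2}$ are independent, uniformly asymptotically standard normal, and have bounded fourth moments. Couple them with $W$ through their quantiles, independently across blocks. Then $E|\zeta_n(\phi)-W(\phi)|^2=o(1)\|\phi\|^2$ for blockwise constant $\phi$.

For $|k|\le2\lambda/\rho$, both $V_n^{-1/2}e_k$ and $we_k$ are uniformly within $o(1)$ of one blockwise constant function. Thus $\zeta=\zeta_n(V_n^{-1/2}\,\cdot)-W(w\,\cdot)$ has $EU_1^2\to0$ for each $\lambda$, and so $\|\zeta\|_*\to0$. $\square$

### 2.2 The Cell Problem

Let $\Lambda=(-\nabla^2)^{1/2}$ on $\mathbb R^d$. For an open cube $Q$, let $[\phi]_Q$ be the Sobolev–Slobodeckij seminorm of order $s$, normalized so that $[\phi]_{\mathbb R^d}=\|\Lambda^s\phi\|$. It controls the $H^s(Q)$ norm modulo polynomials of degree less than $s$ [5], and its square is superadditive over disjoint cubes.

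Let $\mathcal D(Q)$ consist of the functions in $L^2(Q)$, extended by zero, that are orthogonal to all polynomials of degree at most $s$. On $\mathcal D(Q)$ put $\|\eta\|_Q=\sup\{\int\eta\phi:[\phi]_Q\le1\}$. By duality,

$$\|\Lambda^{-s}\eta\|\le\|\eta\|_Q,\qquad\Big\|\sum\eta_j\Big\|_Q^2\le\sum\|\eta_j\|_{Q_j}^2,\qquad\|A\eta\|\le C\|\eta\|_\Omega .\tag{11}$$

In the second inequality the $Q_j\subset Q$ are disjoint and $\eta_j\in\mathcal D(Q_j)$. In the third, $\eta\in\mathcal D(\Omega)$.

For white noise $W$ on $\mathbb R^d$ and $c\ge0$, define

$$\Gamma(Q,c)=E\sup_{\eta\in\mathcal D(Q),\ \eta\ge-1}\Big\{W(\Lambda^{-s}\eta)-\tfrac12\|\eta\|_Q^2-\tfrac c2\|\eta\|^2\Big\},\qquad g(c)=\sup_Q\frac{\Gamma(Q,c)}{|Q|}.\tag{12}$$

The function $g$ depends only on $s$ and $d$. The expression in braces is continuous on $\mathcal D(Q)$, so the supremum may be taken over a countable set. By (11), $\Gamma$ is superadditive. Hence $\Gamma((0,L)^d,c)/L^d\to g(c)$ as $L\to\infty$, monotonically along $L=2^l$.

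We will use a scaled form. For constants $q,\omega>0$, put $\mu=(q\omega)^{2\theta}$, $\ell=\rho\mu^{-1/d}$ and

$$\Psi_Q(h)=q\rho^{d/2-s}W(\Lambda^{-s}h)-\tfrac12q^2\rho^{-2s}\|h\|_Q^2-\tfrac c2\|h\|^2 .$$

Substitute $h=\omega\eta(\cdot/\ell)$. Then $\Psi_Q$ has the law of $\rho^d$ times the expression in braces in (12), on the cube $Q/\ell$ and with parameter $c\omega^2/\mu$. Therefore

$$E\sup_{h\in\mathcal D(Q),\ h\ge-\omega}\Psi_Q(h)=\rho^d\,\Gamma(Q/\ell,c\omega^2/\mu)\le|Q|\,\mu\,g(c\omega^2/\mu).\tag{13}$$

The next lemma connects cubes with the torus. Let $Q$ have side less than one, and let $\chi\in C_c^\infty(Q)$. Choose a basis $p_i$ of the polynomials of degree at most $s$, and biorthogonal functions $\vartheta_i\in C_c^\infty(Q)$. For periodic $h$, set

$$Rh=\chi h-\sum_i\langle\chi h,p_i\rangle\vartheta_i\in\mathcal D(Q).$$

Smooth periodic functions lie in the range of $A^*$, so $\|Rh-\chi h\|_\infty\le C\|Ah\|$.

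**LEMMA 2.3** *(a) There is a compact $S:L^2(\Omega)\to L^2(\mathbb R^d)$ with $\kappa\Lambda^{-s}Rh=\chi Ah+SAh$.*

*(b) If $Ah_l\rightharpoonup0$, then $\kappa\|Rh_l\|_Q\le\|\chi Ah_l\|+o(1)$.*

*Proof* (a) Put $F=Ah$. For $|\xi|\ge1$,

$$\kappa|2\pi\xi|^{-s}\widehat{\chi h}(\xi)-\widehat{\chi F}(\xi)=\sum_k\hat\chi(\xi-k)\Big(\frac{\kappa}{|2\pi\xi|^s\hat a(k)}-1\Big)\hat F(k).$$

As $|k|\to\infty$, the bracket is $o(1)$ where $|\xi-k|\le|k|^{1/2}$, and it is $O((1+|\xi-k|)^{2s})$ elsewhere. So the kernel is bounded by $c_k(1+|\xi-k|)^{-d-1}$ with $c_k\to0$, and Schur's test gives compactness. The correction in $R$ has finite rank.

For $|\xi|\le1$, the vanishing moments show that $|\xi|^{-s}\widehat{Rh}(\xi)$ is a uniformly bounded functional of $F$. So is $\widehat{\chi F}(\xi)$. This part is therefore Hilbert–Schmidt.

(b) Let $\eta_l=Rh_l$, so that $\Lambda^{-s}\eta_l\rightharpoonup0$ by (a). Choose $\phi_l$ with $[\phi_l]_Q\le1$ and $\int\eta_l\phi_l=\|\eta_l\|_Q+o(1)$. After subtracting polynomials and passing to a subsequence, $\phi_l\rightharpoonup\phi$ in $H^s(Q)$.

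Take $\tilde\chi\in C_c^\infty(Q)$ with $0\le\tilde\chi\le1$ and $\tilde\chi=1$ on the supports of all $\eta_l$. Then $\int\eta_l\phi=\langle\Lambda^{-s}\eta_l,\Lambda^s(\tilde\chi\phi)\rangle\to0$. The differences $\psi_l=\phi_l-\phi$ satisfy $\limsup[\psi_l]_Q\le1$, because the seminorm is Hilbertian. The product rule gives

$$\|\Lambda^s(\tilde\chi\psi_l)\|\le[\psi_l]_Q+C\|\psi_l\|_{H^{\lceil s\rceil-1}(Q)},$$

and the last term tends to zero by Rellich's theorem. Thus $\|\eta_l\|_Q\le\|\Lambda^{-s}\eta_l\|+o(1)$, and (a) finishes the proof. $\square$

**LEMMA 2.4** *The function $g$ is finite, positive, convex, nonincreasing and continuous on $[0,\infty)$, and differentiable on $(0,\infty)$.*

*Proof* Take $Q\subset\Omega$ of side $1/2$, with $q=\omega=1$ and $c=0$. An admissible $h$ in (13) has mean zero, so $\|h\|_1\le2$. Also $\|f_h\|\le C\rho^{-s}\|h\|_Q$ by (11). Apply Lemma 2.3(a) on a larger cube, with $\chi=1$ on $Q$. It expresses the noise term in $\Psi_Q$ as $\rho^{d/2}\zeta(f_h)$, with $\zeta$ of bounded size. Hence $\Psi_Q(h)\le C(1+\|\zeta\|_*^2)$. Letting $\rho\to0$ in the equality in (13) gives $g(0)<\infty$.

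Testing (12) with $\pm\delta\eta$, for a bounded nonzero $\eta$ and small $\delta$, gives $g(c)>0$. Convexity, monotonicity and lower semicontinuity follow from (12), and together they give continuity.

Finally, $\|\eta\|^2/x$ is jointly convex in $(\eta,x)$. So $\Gamma(Q,1/x)$ is concave in $x>0$, and hence so is $g(1/x)$. This excludes corners of the convex function $g$. $\square$

For a bounded, almost everywhere continuous function $\omega\ge0$, define

$$G_\omega(c)=\int_{\{\omega>0\}}\mu\,g(c\omega^2/\mu)\,dx,\qquad\mu=(\kappa^2\omega^2/V)^\theta,\tag{14}$$

and let

$$\Phi_c(h)=\rho^{d/2}W(wf_h)-\tfrac12\|wf_h\|^2-\tfrac c2\|h\|^2 .$$

**THEOREM 2.5** (*The Gaussian Limit*) *Assume (H1) and fix $c\ge0$.*

*(a) For each $r$, $\ \sup\{\Phi_c(h):h\in\mathcal B_r,\ h\ge-\omega\}\le G_\omega(c)+o_P(1)$.*

*(b) For each $\delta>0$ there is $r$ such that*

$$\sup\{\Phi_c(h):h\in\mathcal B_r,\ \|h\|\le r,\ h\ge-\omega\}\ge G_\omega(c)-\delta-o_P(1).$$

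*Proof* By the Gaussian Poincaré inequality, both suprema have variance $O(r^2\rho^d)$. It suffices to bound their expectations.

Take a grid of mesh $1/J$. Let $Q_j^\pm$ be the cubes concentric with its cells, with sides $(1\pm1/J)/J$. Choose nonnegative $\chi_j\in C_c^\infty(Q_j^+)$ with $\sum\chi_j=1$ on the torus and $\chi_j=1$ on $Q_j^-$. Let $R_j$ be the associated operators, and let $w_j$ be the value of $w$ at the center of cell $j$.

Let $W_j$ be a white noise on $\mathbb R^d$ that agrees with $W$ on $Q_j^+$. In cell $j$ we form $\Psi$ using $W_j$ and $q=\kappa w_j$. We write $o_J$ for errors, uniform in $h$, whose expected size vanishes when first $\rho\to0$ and then $J\to\infty$, with $r$ fixed. Since $w$ is continuous, Lemma 2.1 gives

$$\rho^{d/2}W(wf_h)=\rho^{d/2}\sum_jw_jW_j(\chi_jf_h)+o_J\qquad\text{on }\mathcal B_r.\tag{15}$$

(a) Let $P$ be the orthogonal projection in $L^2(w^2dx)$ onto trigonometric polynomials of degree at most $k_0$. For admissible $h$, put

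$$h'=h-A^{-1}PAh,\qquad h_j=R_jh'.$$

Then $f_{h'}=(1-P)f_h$, and $\|h_j-\chi_jh\|_\infty=O(\rho^s)$ for fixed $J$ and $k_0$. For small $\rho$ it follows that

$$h_j\ge-\omega_j,\qquad\text{where }\omega_j=\sup_{Q_j^+}\omega+1/J.$$

Since $\sum\chi_j^2\le1$ and $\|h\|_1\le r$, we also have $\sum\|h_j\|^2\le\|h\|^2+o(1)$.

Any sequence of functions $f_{h'}$ with $k_0\to\infty$ is weakly null. By Lemma 2.3(b), we can therefore fix $k_0=k_0(J,r)$ so large that

$$\sum_j\kappa^2w_j^2\rho^{-2s}\|h_j\|_{Q_j^+}^2\le\sum_jw_j^2\|\chi_jf_{h'}\|^2+1/J\le\|wf_h\|^2+o_J .$$

By Lemma 2.3(a), $\kappa\rho^{-s}\Lambda^{-s}h_j-\chi_jf_h$ is a fixed compact operator applied to $f_h$. Using (9) and (15), we obtain

$$\Phi_c(h)\le\sum_j\Psi_{Q_j^+}(h_j)+o_J .$$

Take suprema and expectations, and apply (13). The resulting Riemann sums tend to $G_\omega(c)$ as $J\to\infty$.

(b) Now put $\omega_j=\inf_{Q_j^-}\omega$, and take $h=0$ in cells where $\omega_j=0$. In the other cells let $\mu_j$ and $\ell_j$ be as in (13). The parameters $c\omega_j^2/\mu_j$ lie in a compact interval independent of $J$.

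Apply Dini's theorem twice. It gives an $L$ and a finite set $\mathcal E$ of admissible functions on $(0,L)^d$ with the following property. For every parameter $c'$ in that interval, restricting the supremum in (12) to $\mathcal E$ leaves an expectation of at least $L^d(g(c')-\delta)$.

Pack $Q_j^-$ with a grid of cubes $I$ of side $L\ell_j$. In each $I$, let $h_I$ maximize $\Psi_I$ among the scaled and translated elements of $\mathcal E$. Put $h=\sum h_I$. Then $h\ge-\omega$ and

$$\liminf_{\rho\to0}E\sum_I\Psi_I(h_I)\ge\sum_j|Q_j^-|\,\mu_j\big(g(c\omega_j^2/\mu_j)-\delta\big).\tag{16}$$

By scaling and (11), $\|h\|$ and $\|f_h\|$ are bounded by a deterministic $r$ that is independent of $J$ and $\rho$. The vanishing moments give $\hat h(k)=O(\rho^{\lfloor s\rfloor+1})$ for each fixed $k$. Hence $f_h\rightharpoonup0$, uniformly over realizations.

We have $R_jh=\chi_jh=\sum_{I\subset Q_j^-}h_I$. So Lemma 2.3(a) and (11) give

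$$\|\chi_jf_h\|^2\le\kappa^2\rho^{-2s}\sum_{I\subset Q_j^-}\|h_I\|_I^2+o(1).$$

The cutoff $\chi_j(1-\chi_j)$ annihilates $h$, so the same lemma gives $\|\chi_j(1-\chi_j)f_h\|\to0$. Consequently $\|wf_h\|^2=\sum w_j^2\|\chi_jf_h\|^2+o_J$.

Treating the noise by (9) and (15) as before, we find $\Phi_c(h)\ge\sum_I\Psi_I(h_I)-o_J$. The right side of (16) tends to $G_\omega(c)-\delta\int\mu$ as $J\to\infty$. Since $\delta$ is arbitrary, (b) follows. $\square$

### 2.3 The Threshold for Convergence

We can now answer our question for blur of finite order. Write $G=G_u$ and $\mu=(\kappa^2u^2/V)^\theta$.

**THEOREM 2.6** (*Exact Threshold and Critical Error*) *Assume (H1), and let $\alpha_n>0$ be random variables with $\alpha_n\to0$.*

*(i) The likelihood ratio satisfies*

$$t^{2s/(2s+d)}\Delta_n\to G(0)=g(0)\int_\Omega\Big(\frac{\kappa^2u^2}{Au+\gamma+\sigma^2}\Big)^{d/(2s+d)}dx\in(0,\infty).$$

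*(ii) For each $p\in[1,2]$, $\ \|u_{\alpha_n}-u\|_p\to0$ if and only if $\Delta_n/\alpha_n\to0$.*

*(iii) If $\Delta_n/\alpha_n\to G(0)/c$ for a constant $c\in(0,\infty)$, then*

$$\|u_{\alpha_n}-u\|^2\to-2\int_{\{u>0\}}u^2\,g'(cu^2/\mu)\,dx\in(0,\infty).\tag{17}$$

*Proof* Put $D=(Z-K)/\epsilon$. By Lemma 2.2(b), Theorem 2.5 with $\omega=u$ remains true when $\Phi_c(h)$ is replaced by $D(h)-\frac c2\|h\|^2$. Taking $c=0$ and using Lemma 2.2(a) proves (i).

In (iii) we have $\alpha_n/\epsilon\to c$. Let $h_n=u_{\alpha_n}-u$. By (6) and Lemma 2.2(a), $\|h_n\|=O_P(1)$ and $h_n\in\mathcal B_{r_n}$ with $r_n=O_P(1)$. Compare $u_{\alpha_n}$ in (2) with the competitors from Theorem 2.5(b), and apply (7) to both. This gives

$$D(h_n)-\tfrac c2\|h_n\|^2\ge G(c)-o_P(1).\tag{18}$$

For every $c'\ge0$, Theorem 2.5(a) gives $D(h_n)-\frac{c'}2\|h_n\|^2\le G(c')+o_P(1)$. Subtracting,

$$\tfrac12(c'-c)\|h_n\|^2\ge G(c)-G(c')-o_P(1).$$

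Since $|g'(x)|\le g(0)/x$, we may differentiate (14) under the integral. Letting $c'\to c$ from both sides yields $\|h_n\|^2\to-2G'(c)$. This is (17), apart from positivity.

Sufficiency in (ii) follows from (6), Lemma 2.2(a) and (7).

For necessity, suppose that $\Delta_n/\alpha_n\not\to0$. By (i) there are $c,\delta>0$ with $\Pr(\alpha_n<c\epsilon)\ge2\delta$ along a subsequence. Comparing the minimizers for two parameters shows that $T(u_\alpha)$ is nondecreasing in $\alpha$. Apply (18) to the parameter $c\epsilon$. With probability tending to one, every $h=u_\alpha-u$ with $\alpha<c\epsilon$ then has $D(h)\ge G(c)/2$. Since $K\ge0$, Lemma 2.2 and (8) imply that, with probability tending to one,

$$G(c)/3\le\rho^{d/2}W(wf_h)\le U_1r_n+U_2r_n^{1/2}\|h\|_1^{1/2}.$$

Fix $\lambda$ so small that $U_1r_n\le G(c)/6$ with probability at least $1-\delta/2$. Then $U_2=O_P(1)$. So there is $c_1>0$ such that, for large $n$ and with probability at least $1-\delta$, all these $h$ satisfy $\|h\|_1\ge c_1$. Thus $\Pr(\|u_{\alpha_n}-u\|_1\ge c_1)\ge\delta$ along the subsequence. This proves necessity, which in turn shows that the limit in (17) is positive. $\square$

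If $m=\lfloor\sqrt n\rfloor$, Bernstein's inequality gives $\|z_n-(Au+\gamma)\|_\infty\to0$, and $A_n\to A$ in the $L^1$ operator norm. Yet the choice $\alpha_n=\Delta_n$ gives convergence in no $L^p$. So under (H1), boundedness of the ratio does not yield the conclusion of [1, Theorem 2.8]. The step that fails there is the extraction of a strongly convergent subsequence from a sequence bounded in $L^2$.

### 2.4 Band-Limited Blur

Under (H2), a bounded ratio does give convergence in $L^2$. The reason is that almost all of $\Delta_n$ is attained by perturbations of $u$ that tend to zero uniformly. The singular value estimates in the proof are of the type studied by Widom [12].

**THEOREM 2.7** (*Convergence with a Bounded Ratio*) *Assume (H2), and put $\nu=\log t/(4\log\log t)$. Then $2t\Delta_n/\nu^d\to1/d!$. If $\alpha_n\to0$ and $\Delta_n/\alpha_n=O_P(1)$, then $\|u_{\alpha_n}-u\|\to0$.*

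*Proof* Let $\mathcal P_j$ denote the polynomials of degree less than $j$, so that $\dim\mathcal P_j\sim j^d/d!$. If $j\sim\beta\nu$, then $C^{\pm j}j^{2j}=t^{\beta/2+o(1)}$. Put $Bh=V_n^{-1/2}A_nh$ and fix $\delta\in(0,1)$.

*Expansion.* By Taylor's theorem, $Ah$ is within $t^{-2}\|h\|_1$, in $C^1(\bar\Omega)$, of a polynomial of degree $\lceil\log t\rceil$. Markov's inequality for polynomials and the bound $\|Ah-A_nh\|\le CN^{-1}\|Ah\|_{C^1}$ give

$$\|Ah\|_{C^1}\le(\log t)^C\big(\|Bh\|+t^{-2}\|h\|_1\big).\tag{19}$$

Let $h\ge-u$ and $\|h\|_1\le M$. Group the pixels into blocks with sides of order $N^{-1/2}$. The function $\tau-\log(1+\tau)$ is at most $C\|Ah\|_{C^1}^2$, and it oscillates by at most $CN^{-1/2}\|Ah\|_{C^1}^2$ on each block. Further, $Y-V_n$ has $L^1$ norm $O_P(1)$, while its block averages have $L^1$ norm $O_P(N^{-1/4})$. So the nonlinear part of $Z$ is $O_P(N^{-1/4})\|Ah\|_{C^1}^2$. By (19), uniformly in $h$,

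$$T(u)-T(u+h)=t^{-1/2}\zeta_n(Bh)-(1+o_P(1))K(h)+o_P(1/t).\tag{20}$$

Here $K(h)\asymp\|Bh\|^2$, and $K(h)=(\frac12+o(1))\|Bh\|^2$ when $\|Bh\|\le t^{-1/4}$.

For a deterministic space $F$ of pixelwise constant functions, let $\|\zeta_n\|_F$ be the norm of $\zeta_n$ restricted to $F$. Its square is the quadratic form of a projection matrix in the $X_i$. It has mean $\dim F$ and variance $O(\dim F)$.

*Upper bound.* Take $j=\lfloor(1+\delta)\nu\rfloor$. In $L^2(\hat a\,d\xi)$ we have $a(x-y)=\langle\phi_x,\phi_y\rangle$, with $\phi_x(\xi)=e^{2\pi ix\cdot\xi}$. Let $P$ project orthogonally onto $\mathcal P_j$ in this space, and split the kernel into

$$a_0=\langle P\phi_x,P\phi_y\rangle,\qquad a_1=\langle(1-P)\phi_x,(1-P)\phi_y\rangle .$$

Both are real, since $\hat a$ is even. Write $B=B_0+B_1$ accordingly. The range $F$ of $B_0$ has dimension at most $\dim\mathcal P_j$.

Taylor's theorem, applied to each factor, bounds $a_1$ and its $y$-derivatives up to order $d$ by $C^jj^{-2j}$. Using the embedding $H^d\subset L^\infty$ in the variable $y$, we obtain

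$$\sup_{\|h\|_1\le M}\big(\|B_1h\|+|\zeta_n(B_1h)|\big)=O_P(t^{-1/2-\delta/3}).$$

So the first term on the right of (20) is at most $t^{-1/2}\|\zeta_n\|_F\|Bh\|+o_P(1/t)$. With probability tending to one, (20) is then negative whenever $\|Bh\|>t^{-1/4}$. Maximizing over the remaining values of $\|Bh\|$ gives

$$2t\Delta_n\le\big((1+\delta)^d+o_P(1)\big)\nu^d/d!.$$

The same bound, with (5) and (6), shows that $\|A(u_{\alpha_n}-u)\|\to0$.

*Lower bound.* Take $j=\lfloor(1-\delta)\nu\rfloor$, and let $Q_0$ be a cube on which $u$ is bounded away from zero. Consider $h=p1_{Q_0}$ with $p\in\mathcal P_j$. The Chebyshev growth bound gives $|p(x)|\le C^j(1+|x|_\infty)^j\|h\|$ on $\mathbb R^d$. Put

$$\psi(x)=\prod_{i=1}^d\Big(\frac{\sin(\beta x_i/j)}{\beta x_i/j}\Big)^{2j},$$

with $\beta>0$ fixed so small that $\hat a\ge\hat a(0)/2$ on the spectrum of $\psi$.

For large $j$ we have $\psi\ge1/2$ on $\Omega$. Each quotient is at most $Cj/(j+|x_i|)$ in modulus, so $\|p\psi\|_{L^2(\mathbb R^d)}\le C^jj^j\|h\|$. By Plancherel's theorem,

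$$\tfrac12\|h\|^2\le\int h\,p\psi\le C^jj^j\langle Ah,h\rangle^{1/2}\|h\| .$$

Hence $\|h\|_\infty\le C^jj^{2j}\|Ah\|$, and (19) gives $\|h\|_\infty\le t^{1/2-\delta/3}\|Bh\|$.

The functions $Bh$ thus form a space $F'$ of dimension $\dim\mathcal P_j$. Choose $h$ so that $t^{1/2}Bh$ represents the restriction of $\zeta_n$ to $F'$. Then $\|h\|_\infty\to0$, so $u+h\in\mathcal C$ with probability tending to one. By (20),

$$2t\big(T(u)-T(u+h)\big)=\big((1-\delta)^d+o_P(1)\big)\nu^d/d!.$$

Since $\delta$ is arbitrary, the limit for $\Delta_n$ follows.

*Convergence.* Comparing $u_{\alpha_n}$ with this $u+h$ yields

$$\|u_{\alpha_n}\|^2\le\|u+h\|^2+2\big(1-(1-\delta)^d+o_P(1)\big)\Delta_n/\alpha_n .$$

Letting $\delta\to0$ gives $\|u_{\alpha_n}\|^2\le\|u\|^2+o_P(1)$. Now apply (7). $\square$

## 3 A Computable Form of the Condition

Definition (3) involves the unknown object. Under (H1), a second exposure removes this difficulty. Let $T'$ be the functional formed from an independent copy of the data. Let $\hat u,\hat u'\in\mathcal C$ minimize $T$ and $T'$, respectively, to within $1/t$, each using only its own data. Define

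$$\hat\Delta_n=\frac{2s+d}{4s}\big(T(\hat u')-T(\hat u)\big).$$

**THEOREM 3.1** (*Estimation of the Threshold*) *Under (H1),*

$$\frac{K(\hat u-u)}{\Delta_n}\to\frac{2s-d}{2s+d}\qquad\text{and}\qquad\frac{\hat\Delta_n}{\Delta_n}\to1 .$$

*Proof* Let $h=\hat u-u$ and $\lambda>0$. Then $\lambda h\ge-\lambda u$, and $G_{\lambda u}(0)=\lambda^{2\theta}G(0)$ because $V$ is held fixed in (14). Lemma 2.2 and Theorem 2.5(a) give

$$\big(\lambda Z(h)-\lambda^2K(h)\big)/\epsilon\le\lambda^{2\theta}G(0)+o_P(1).$$

Equality holds at $\lambda=1$, since $1/t=o(\epsilon)$. Letting $\lambda\to1$ from both sides gives $(Z(h)-2K(h))/\epsilon\to2\theta G(0)$. Hence $K(h)/\epsilon\to(1-2\theta)G(0)$, which is the first claim.

The same limit holds for $h'=\hat u'-u$. Given $h'$, the variable $Z(h')$ is centered, with variance at most $Ct^{-1}\|Ah'\|^2=o_P(\epsilon^2)$. Therefore

$$T(\hat u')-T(\hat u)=K(h')+\Delta_n+o_P(\epsilon)=(2-2\theta+o_P(1))\Delta_n .$$

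Finally, $2-2\theta=4s/(2s+d)$. $\square$

Thus Theorem 2.6 holds with the observable $\hat\Delta_n$ in place of $\Delta_n$. The first limit is analogous to the identity relating the maximum of Brownian motion with parabolic drift to the second moment of its location; see [8], and [10] for related perturbation arguments.

## 4 Conclusions

For periodic blur of order $s>d$, the likelihood ratio in the condition of [1] is the critical regularization parameter. Among choices with $\alpha_n\to0$, convergence in $L^2$ holds exactly when $\Delta_n/\alpha_n\to0$, and the error at the threshold is given by (17) (Theorem 2.6). The threshold can be estimated from two exposures (Theorem 3.1). For band-limited blur with a nonnegative transfer function, a bounded ratio is sufficient (Theorem 2.7).

These results concern convergence, and they do not identify the parameter that minimizes the error. We have no closed form for $g$. Orders $s\le d$, and aberrations that make the transfer function complex or sign-changing, remain untreated.
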